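# The Cost of Learning Regular Languages from Positive Samples without Distinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Thollard learn regular languages from positive samples, without over-generalising, when the source is a deterministic probabilistic automaton of known size and distinguishability. We ask what it costs to tell the learner only the size of an automaton for the language. Fix $n\ge1$ and $r\ge2$, and let the alphabet size $k$ grow. A learner that avoids over-generalising on the languages of $r$-state deterministic automata needs $\Omega(k^d/\epsilon)$ samples to reach a small error $\epsilon$ on some $n$-state source, where $d=2n(r-1)+1$. This degree is correct to within one when expected string lengths are polynomial in $k$, and some polynomial suffices whatever the lengths. For $r$-state nondeterministic automata the same holds with $d=2n(2^r-2)+1$. For context free grammars with a sufficiently large constant number of nonterminals, exponentially many samples in $k$ are necessary. The lower bounds are unconditional. The upper bounds concern samples, not running time.

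## 1 Introduction

Clark and Thollard (2004a) proposed that a language should be learned from distributions generated by stochastic versions of the devices that define it. For regular languages they gave an algorithm that returns a subset of the target containing most of the probability. It must be told two things about the probabilistic deterministic finite automaton (PDFA) that produces the data: its number of states, and its distinguishability $\mu$.

They identify these as the two weaknesses of the result. The source may be far larger than the smallest automaton for the language, particularly if that automaton is nondeterministic, and $\mu$ may be tiny. They regard both as unavoidable because of cryptographic hardness results (Kearns and Valiant, 1989; Kearns et al., 1994). Those results, however, are conditional and concern running time. Moreover, the noisy parity automata that motivate $\mu$ all have the same support, so their language presents no difficulty.

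Here we measure the cost of removing both inputs, as a function of the alphabet size $k$. This is the large parameter when letters stand for words. The answer is a polynomial whose degree is about twice the *product* of the size of the source and the deterministic size of the language. In particular, the determinisation blow-up that Clark and Thollard were concerned about does occur, and it occurs in the exponent.

That there is any polynomial bound is not obvious: under arbitrary distributions even two-state languages need exponentially many samples in $k$. The reason is a fact about Markov chains. There are exponentially many events recognised by small automata, but the union of all the rare ones is only polynomially less rare.

Section 2 explains the criterion and its relation to earlier work, and Section 3 fixes notation. Section 4 states the theorems and gives the algorithm and the hard examples. Section 5 contains the proofs, and Section 6 says what remains open.

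## 2 Appropriateness

A guarantee against over-generalisation is most useful if it does not rest on properties of the source that cannot be checked. We therefore ask the learner to be *safe* on every PDFA whose support has an $r$-state automaton. We then ask how many samples make it *accurate* when the source happens to have $n$ states. The lower bound needs safety only on sources of bounded size, so it also applies to the original criterion with just $\mu$ withheld.

The closest lower bound we know is that of Balle et al. (2010). It shows that dependence on $\mu$ is necessary for algorithms that learn the distribution through a restricted kind of statistical query. Ours concerns the language and holds for every algorithm. Arenas et al. (2025) prove lower bounds for generating from regular and context free languages, but under adversarial presentations. The positive results of Clark and Thollard (2004b) and Palmer and Goldberg (2007) retain $\mu$.

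Our algorithm is the classical one for one-sided error (Natarajan, 1987). Its analysis reduces to bounding a one-sided form of the disagreement coefficient (Hanneke, 2007), a reduction familiar from selective classification (El-Yaniv and Wiener, 2012). Our contribution is to estimate this quantity for automata under finite state sources.

## 3 Preliminaries

Let $k=|\Sigma|\ge2$. A DFA may have undefined transitions, and an NFA may have several initial states. Fix $r\ge2$. We treat two classes together:

- $\mathcal L$ is the class of languages of DFAs with at most $r$ states, and $R=r$; or
- $\mathcal L$ is the class of languages of NFAs with at most $r$ states, and $R=2^r-1$.

In both cases each language of $\mathcal L$ has a DFA with exactly $R$ states, and $M=|\mathcal L|\le 2^{r^2k+2r}$. Throughout,
$$N=n(R-1).$$

A *source* $A$ has finitely many states, one of them initial. At each state it chooses a *move* $e$ with probability $p(e)$. A move either emits a letter and enters a state, or stops. From every state the source stops with probability one. We write $P_A$ for its distribution on strings and $L(A)$ for the support. Its *duration* is the largest expected number of moves starting from any state.

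A source is a PDFA if the state and the letter determine the next state. It is $\mu$-distinguishable if the distributions generated from any two states differ by more than $\mu$ on some string.

A learner maps $m$ independent samples to a set $H\subseteq\Sigma^*$. It may be randomised, and we restrict neither its computation nor the form of $H$. It is *safe* on $A$ if $H\subseteq L(A)$ with probability at least $1-\delta$. It is *accurate* on $A$ if $P_A(\Sigma^*\setminus H)<\epsilon$ with probability at least $1-\delta$.

Distance between distributions means total variation distance. Constants in $O(\cdot)$ depend only on $n$ and $r$.

## 4 Algorithm and Construction

The main result is the following lower bound.

**Theorem 1** *Let $k\ge216N^2$, $\epsilon\le1/24$ and $\delta\le1/4$. There is an $n$-state PDFA $A$, with support $\Sigma^*$ and duration at most $k$, which is $1/(nk)$-distinguishable and has the following property. Any learner that is accurate on $A$, and safe on all PDFAs with at most $nR$ states, duration at most $k$ and support in $\mathcal L$, uses*
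$$m\ \ge\ \frac1{20\epsilon}\left(\frac{k}{50N}\right)^{2N+1}.$$

The *closure algorithm* returns the intersection of all languages of $\mathcal L$ that contain the sample. It needs no information about the source, and it shows that Theorem 1 is nearly tight.

**Theorem 2** *Let $A$ be any source, deterministic or not, with at most $n$ states, duration $\ell$ and support in $\mathcal L$. The closure algorithm always returns a subset of $L(A)$. For a constant $C_{n,r}$ depending only on $n$ and $r$, it is accurate on $A$ whenever*
$$m\ \ge\ C_{n,r}\,\frac{k+\ln(1/\delta)}{\epsilon}\,\min\left\{k^{2N+1}(\ln 2\ell)^N,\ k^{4N}(\ln k)^N\right\}.$$

Clark and Thollard also suggest applying their framework to context free grammars. There, no such polynomial exists. We use Chomsky normal form, allowing the start symbol to produce the empty string.

**Theorem 3** *There is an absolute constant $c$ such that, for $\epsilon\le1/5$ and $\delta\le1/4$, any learner that is safe and accurate on all probabilistic context free grammars with at most $c$ nonterminals uses $m\ge\frac1{12}\sqrt{(2^k-1)/k}$.*

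We now construct the examples for Theorem 1. Put $\kappa=\lfloor k/4\rfloor\ge54N^2$. Choose four disjoint sets of $\kappa$ letters, called *triggers*, *links*, *gates* and *fillers*. Links and gates together are *advance letters*.

The PDFA $A_0$ has states $1,\dots,n$ and starts at $1$. At state $q$:

- it stops with probability $(1+q/n)/\kappa$;
- with probability $\theta=24\epsilon/\kappa$ it emits a trigger and goes to $1$;
- with probability $\alpha=24N/\kappa$ it advances: if $q<n$ it emits a link and goes to $q+1$, and if $q=n$ it emits a gate and goes to $1$;
- otherwise it emits a filler and stays at $q$.

Letters are uniform within their set. The probability of a filler is at least $1-27N/\kappa\ge1/2$.

The *key* of a string is the substring from its first trigger to the $N$th advance letter after that trigger, inclusive. Let $U$ be the set of strings in $L(A_0)$ whose key exists and contains just one trigger, at most $\kappa/2$ fillers, and no repeated gate.

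Take $w\in U$. Call its first trigger $g_0$. Its key contains exactly $R-1$ gates, which we call $g_1,\dots,g_{R-1}$ in order. A letter is *used* if it occurs in the key. We define a DFA $D_w$ on states $0,\dots,R-1$, all accepting, with initial state $0$, such that:

1. an unused letter sends every state to $0$;
2. a used letter other than the $g_i$ fixes every state;
3. $g_i$ sends $i$ to $i+1$, each $j<i$ to $0$, and each $j>i$ to a state at most $j$.

A transition to $R$ is understood to be undefined. For the class of DFAs, let $g_i$ send every $j\neq i$ to $0$.

For the class of NFAs we make the subset construction pass through every subset, in the spirit of known automata with long shortest rejected strings (Ellul et al., 2005). List the subsets of an $r$-element state set as $S_0,\dots,S_R$ in order of non-increasing size. Thus $S_0$ is the whole set and $S_R$ is empty. All states are initial and accepting. On $g_i$, a state in $S_i$ goes to all of $S_{i+1}$, and any other state goes to all of $S_0$. Other used letters fix each state, and unused letters send each state to all of $S_0$. Since $S_j\subseteq S_i$ implies $j\ge i$, the subset automaton satisfies 1–3, and we take it as $D_w$.

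In both cases $L(D_w)\in\mathcal L$.

## 5 Proof

### 5.1 Lower Bound

We use a standard testing argument.

**Lemma 1** *Let $\delta\le1/4$, and suppose a learner is accurate on a distribution $P$ with $P(U)\ge3\epsilon$. Suppose that for each $w\in U$ there is a distribution within distance $u$ of $P$ under which $\Pr[w\in H]\le1/4$. Then $m\ge1/(4u)$.*

*Proof.* Under $P$, the expectation of $P(U\cap H)$ is at least $\frac34\cdot\frac23P(U)$. So some $w\in U$ has $\Pr[w\in H]\ge1/2$. For this $w$ the two distributions of the sample are at distance at least $1/4$ and at most $mu$. ∎

For example, take the uniform distribution on strings that list, in a fixed order, the subsets $\Gamma\subseteq\Sigma$ of size $\lfloor k/2\rfloor$. The two-state language $\Sigma^*\setminus\Gamma^*$ omits just one of them. Hence distribution-free learning needs $\frac14\binom{k}{\lfloor k/2\rfloor}$ samples, as for monotone disjunctions (Kearns et al., 1987).

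We now prove Theorem 1.

*The set $U$ is large.* Since $\theta\le1/\kappa$, the source $A_0$ emits a trigger with probability at least $\theta/(\theta+2/\kappa)\ge8\epsilon$. Consider the next $N$ moves other than fillers. There are three ways to miss $U$:

- One of these moves is a stop or a trigger. This has probability at most $3N/(\kappa\alpha)=1/8$.
- More than $\kappa/2$ fillers intervene. Their expected number is at most $N/\alpha=\kappa/24$, so this has probability at most $1/12$.
- A gate repeats. This has probability at most $N^2/(2\kappa)\le1/108$.

Therefore $P_{A_0}(U)\ge4\epsilon$.

*The automaton $D_w$ rejects $w$.* It remains at $0$ until the key begins. It then reads only used letters, including $g_0,\dots,g_{R-1}$ once each and in order.

*It rejects little else.* In any rejected string, consider the last time $D_w$ is at $0$. The next letter is $g_0$. From there until rejection there is no unused letter, and by property 3 there are at least $R-1$ gates. After any trigger or gate, $A_0$ must emit $n-1$ links before it can emit a gate. So this occurrence of $g_0$ is followed by $N$ used advance letters before any unused filler.

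At each move a used advance letter has probability at most $N\alpha/\kappa$, and an unused filler has probability at least $1/4$. From any state, the former therefore comes first with probability at most $4N\alpha/\kappa\le(10N/\kappa)^2$. The expected number of moves is at most $\kappa$, so the expected number of occurrences of $g_0$ is at most $\theta$. It follows that
$$P_{A_0}(\Sigma^*\setminus L(D_w))\ \le\ t_0:=\theta\,(10N/\kappa)^{2N}.$$

*Obtaining the right supports.* Form $A$ from $A_0$ by replacing each move, with probability $\eta$, by the emission of a uniform letter of $\Sigma$. This letter follows the transition of $A_0$ if there is one, and loops otherwise. Choose $0<\eta\le1/2$ so small that $P_A$ is within $\min(\epsilon,t_0)$ of $P_{A_0}$.

Then $A$ has support $\Sigma^*$ and $P_A(U)\ge3\epsilon$. Its stopping probabilities are at least $1/(2\kappa)$, so its duration is at most $k$. They differ pairwise by at least $1/(2n\kappa)>1/(nk)$, so the empty string distinguishes its states.

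Let $A_w$ be the product of $A$ and $D_w$, with the probability of each undefined transition transferred to stopping. This PDFA has at most $nR$ states, duration at most $k$, and support exactly $L(D_w)$. It can be coupled to agree with $A$ unless $D_w$ rejects, so it is within $2t_0$ of $A$. Safety on $A_w$ and Lemma 1 give
$$m\ge\frac1{8t_0}=\frac{10N}{192\,\epsilon}\left(\frac{\kappa}{10N}\right)^{2N+1}.$$
Since $\kappa\ge k/5$, Theorem 1 follows. ∎

### 5.2 Probably Correct

We turn to Theorem 2. The target is one of the languages being intersected, so $H\subseteq L(A)$.

Say that $L\in\mathcal L$ is *$t$-large* if $P_A(\Sigma^*\setminus L)\le t$. Let $B_t$ be the union of the complements of all $t$-large languages. With probability at least $1-Me^{-mt}$, every language of $\mathcal L$ containing the sample is $t$-large, and then $\Sigma^*\setminus H\subseteq B_t$. As $\ln M=O(k)$, it suffices to prove the following and choose $t$ to make its bound $\epsilon/2$.

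**Proposition 1** *For every source with at most $n$ states and duration $\ell$, and every $t>0$,*
$$P_A(B_t)=O\!\left(t\,\min\{k^{2N+1}(\ln2\ell)^N,\ k^{4N}(\ln k)^N\}\right).$$

### 5.3 Approximately Correct

We show that almost every path of the source producing a string of $B_t$ contains a short, improbable pattern of moves. Section 5.4 counts the patterns. We may assume $t<1/2$.

Call a source state *common* if it is visited with probability greater than $2t$. We discard the paths that visit any other state. They have probability at most $2nt$.

**The product chain.** Fix a $t$-large language and an $R$-state DFA for it, and run the DFA alongside the source. A *pair* consists of a state of each. A *step* consists of a pair and a move from its source state, and has the probability of that move. A step is *fatal* if the DFA has no transition for its letter, or if it stops in a non-accepting state. The chain halts after a fatal step or a stop. A fatal step occurs with probability at most $t$. A path that has a fatal step and was not discarded is called *rejected*.

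Let $v(q)$ be the expected number of visits of the source to a common state $q$, and let $v'(q)$ be the same quantity starting from $q$. Then $v(q)>2t\,v'(q)$, while visits after a fatal step contribute at most $t\,v'(q)$. Hence some pair over $q$ has at least $v(q)/(2R)$ expected visits. Choose one and call it the *home* of $q$. Let $V$ be the set of pairs over common states that are not homes. Then $|V|\le N$.

The *entry* of a rejected path is its last step from a home, if there is one. Its *tail* consists of the later steps, up to and including the fatal one. If there is no entry, the tail begins with the first step. All steps of the tail are from $V$.

**Forests.** For $W\subseteq V$, a *$W$-forest* is a choice of one step from each pair of $W$ that creates no cycle. Its weight is the product of the probabilities of its steps. Let $F(W)$ be the total weight of the $W$-forests, with $F(\emptyset)=1$. This is positive because the chain halts.

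For $z\in W$, let $T(W,z)$ be the expected number of visits to $z$, starting there, before leaving $W$ or halting. Clearly $1\le T(W,z)\le\ell$. For $a\in V$, let $h(a)$ be the probability, starting at $a$, of making a fatal step without first leaving $V$.

We use the classical tree formulas for finite Markov chains (Pitman and Tang, 2018, equations (1.7) and (1.9)):
$$T(W,z)=\frac{F(W\setminus\{z\})}{F(W)},\qquad h(a)=\frac{F_a}{F(V)}.\tag{1}$$
Here $F_a$ is the total weight of the $V$-forests in which the route from $a$ ends with a fatal step.

**Pieces.** A sequence of steps *visits* a pair if it has a step from that pair. We define the *pieces* of a rejected path, each with a *domain*. The tail is a piece with domain $V$. From a piece $\pi$ with domain $W$ we obtain others in two ways:

- If $\pi$ visits $z\in W$, the part after its last step from $z$ is a piece with domain $W\setminus\{z\}$.
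- If $\pi$ visits some pair of $Y\subseteq W$, the part before its first step from $Y$ is a piece with domain $W\setminus Y$.

A piece visits only pairs in its domain. A sequence of these operations is determined by their types and by the stage, if any, at which each pair is removed. So there are at most $(2N+2)^N$ sequences. Put
$$K=1+\ln\!\big(MN(2N+2)^N\big)=O(k).$$
A rejected path is *tame* if every piece, with domain $W$, visits each $z\in W$ at most $K\,T(W,z)$ times.

**Lemma 2** *The rejected paths that are not tame have probability at most $t/M$.*

*Proof.* Fix a sequence of operations with final domain $W$, and fix $z\in W$. Let $\mathcal E$ be the set of rejected paths for which the resulting piece is defined and visits $z$. It has probability at most $t$.

A *loop* is a sequence of steps within $W$ from $z$ to its first return. If loops have total probability $\rho$, then $T:=T(W,z)=1/(1-\rho)$.

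The entry, and all the cuts made by the operations, are located by steps from pairs outside $W$. Inserting or deleting loops in the piece therefore preserves these cuts, and preserves membership in $\mathcal E$. So a path in $\mathcal E$ whose piece has $j+1$ visits to $z$ corresponds bijectively to one whose piece has a single visit, together with a sequence of $j$ loops. Probabilities multiply under this correspondence.

Conditional on $\mathcal E$, the number of visits is thus geometric. It exceeds $KT$ with probability $\rho^{\lfloor KT\rfloor}\le e^{1-K}$. Summing over $z$ and the sequences of operations gives the result. ∎

The next lemma is the central step. It selects at most one step per pair, with gaps between selected steps whose product is controlled by (1).

**Lemma 3** *Let $\pi$ be a nonempty piece of a tame path, with domain $W$. We can mark steps $e_1,\dots,e_s$ at positions $i_1<\dots<i_s$ of $\pi$, taken from distinct pairs forming a set $Z$, and attach to each a number $T_j$ of the form $T(W',z')$, so that:*

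*(a) $Z$ contains the first pair of $\pi$, and following marked steps from any pair of $Z$ leads, within $Z$, to the last step of $\pi$;*

*(b) $\prod_jT_j=F(W\setminus Z)/F(W)$;*

*(c) $i_j-i_{j-1}\le NKT_j$ for all $j$, where $i_0=0$.*

*Proof.* We use induction on $|W|$, giving empty pieces no marks.

Let $z$ be a pair that $\pi$ visits most often. By tameness $|\pi|\le NK\,T(W,z)$. Mark the last step from $z$ and attach $T(W,z)$ to it.

Apply the induction hypothesis to the piece $\pi_2$ after this step, which has domain $W\setminus\{z\}$, obtaining a set $Z_2$. Put $Y=Z_2\cup\{z\}$. Then apply it to the piece $\pi_1$ before the first step of $\pi$ from $Y$, which has domain $W\setminus Y$, obtaining $Z_1$. Let $Z$ be the disjoint union of $Z_1$ and $Y$.

For (a), the first pair of $\pi$ lies in $Z_1$ if $\pi_1$ is nonempty, and in $Y$ otherwise. Marks from $Z_1$ lead to the last step of $\pi_1$, which enters $Y$. The mark at $z$ either ends $\pi$ or enters the first pair of $\pi_2$, which is in $Z_2$. Marks from $Z_2$ lead to the last step of $\pi$.

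For (b), by (1) the product is
$$\frac{F(W\setminus\{z\})}{F(W)}\cdot\frac{F(W\setminus Y)}{F(W\setminus\{z\})}\cdot\frac{F(W\setminus Z)}{F(W\setminus Y)}.$$

For (c), the gap before the mark at $z$ is at most $|\pi|$. The other gaps are covered by induction, since $\pi_1$ begins where $\pi$ does and $\pi_2$ begins immediately after that mark. ∎

**Patterns.** Apply Lemma 3 to a nonempty tail of a tame path, starting at $a$. By (a), the marked steps together with any $(V\setminus Z)$-forest form a $V$-forest whose route from $a$ ends fatally. So (1) and (b) give
$$h(a)\ \ge\ \frac{F(V\setminus Z)}{F(V)}\prod_jp(e_j)\ =\ \prod_jp(e_j)T_j.$$

Suppose there is an entry $e_0$, from the home of $q$. For each time, consider the event that the chain takes $e_0$ then and afterwards stays in $V$ until a fatal step. These events are disjoint, so
$$t\ \ge\ \frac{v(q)}{2R}\,p(e_0)\prod_{j=1}^sp(e_j)T_j.\tag{2}$$
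This also holds, with $s=0$, when the entry is itself fatal. If there is no entry, we have simply $t\ge\prod_jp(e_j)T_j$.

Now forget the DFA, keeping only the move underlying each $e_j$, and round each $T_j$ up to a power of two $b_j$. Call $(e_0;e_1,b_1,\dots,e_s,b_s)$ the *pattern* of the path, with $e_0$ blank if there is no entry.

An arbitrary path *matches* this pattern if it makes these moves at positions $i_0<\dots<i_s$ with $i_j-i_{j-1}\le NKb_j$, where $i_0=0$ for a blank. By (c), a tame path matches its own pattern.

Whatever has happened earlier, the move at a given position is $e_j$ with probability at most $p(e_j)$. Summing over positions and using (2), the probability of matching is at most
$$v(q)p(e_0)\prod_{j=1}^sNKb_j\,p(e_j)\ \le\ 2R(2NK)^Nt\ =\ O(k^Nt).\tag{3}$$
The same bound holds for a blank, omitting the factor $v(q)p(e_0)$.

### 5.4 Polynomial Complexity

Let $\Pi$ be the number of distinct patterns that arise from all $t$-large languages together. Matching depends only on the pattern and not on the language. Summing Lemma 2 over languages and (3) over patterns gives
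$$P_A(B_t)\le2nt+t+O(\Pi k^Nt).\tag{4}$$

The source has at most $\nu=2n^2k$ moves, so there are $O(k^{N+1})$ choices for the moves of a pattern. Each $b_j$ has at most $2+\log_2\ell$ values. Thus $\Pi=O(k^{N+1}(\ln2\ell)^N)$, which gives the first bound of Proposition 1.

For the second we need a technical lemma, proved in the appendix.

**Lemma 4** *For each product chain there is a set of at most $2N-1$ steps that contains a maximum weight $W$-forest for every $W\subseteq V$.*

List the moves underlying these steps as $f_1,\dots,f_{2N-1}$, padding if necessary. Across all languages there are at most $\nu^{2N-1}$ lists.

There are at most $\nu^N$ forests on $W$, so $F(W)$ lies between the maximum weight and $\nu^N$ times that weight. By (1), each $T(W,z)$ is within a factor $\nu^N$ of a product $\prod_ip(f_i)^{c_i}$ with all $c_i\in\{-1,0,1\}$. Given the list, each $b_j$ therefore has $O(\ln k)$ possible values.

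Hence $\Pi=O(k^{N+1}k^{2N-1}(\ln k)^N)$, and (4) gives the second bound. This proves Proposition 1 and Theorem 2. ∎

### 5.5 Context Free Languages

Let $P$ stop with probability $\beta=1/(2^k-1)$ at each move, and otherwise emit a uniform letter. Three nonterminals suffice to generate it. Let $U$ be the set of strings of length at most $2^k-2$. Then $P(U)\ge1-1/e>3\epsilon$.

Write $|w|_\Gamma$ for the number of positions of $w$ with a letter in $\Gamma$. For $w\in U$, two of the $2^k$ subsets of $\Sigma$ have the same count. Removing their intersection gives disjoint sets $\Gamma,\Delta$, not both empty, such that $w$ lies outside
$$L_{\Gamma,\Delta}=\{x:|x|_\Gamma\ne|x|_\Delta\}.$$

Under $P$, the count $|x|_{\Gamma\cup\Delta}$ is geometric and takes each value $j$ with probability at most $k\beta$. Given $j$, a tie has probability at most $\binom{j}{\lfloor j/2\rfloor}2^{-j}\le(j+1)^{-1/2}$. Splitting the sum at $j+1=1/(k\beta)$, a tie has total probability at most $3\sqrt{k\beta}$. So $P$ conditioned on $L_{\Gamma,\Delta}$ is within this distance of $P$.

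It remains to generate the conditional distribution with boundedly many nonterminals. The language over $\{+,-,0\}$ with unequal numbers of $+$ and $-$ is deterministic context free, so it has a fixed unambiguous grammar in normal form. Replace its rules producing $+$, $-$ and $0$ by rules producing each letter of $\Gamma$, of $\Delta$, and of the rest of $\Sigma$ respectively. Delete useless nonterminals.

Give terminal rules weight $(1-\beta)/k$ and binary rules weight $1$. Each $x\in L_{\Gamma,\Delta}$ then has weight $P(x)/\beta$. Consequently the derivations from each nonterminal $X$ have finite positive total weight $z_X$. We apply the usual renormalisation (Abney et al., 1999; Chi, 1999), giving $X\to YZ$ probability $z_Yz_Z/z_X$ and $X\to\sigma$ probability $(1-\beta)/(kz_X)$. This generates the conditional distribution, and Lemma 1 proves Theorem 3. ∎

## 6 Discussion

These results separate the two assumptions of Clark and Thollard. Restricting the distribution to a source with boundedly many states is enough, by itself, to reduce the dependence on the alphabet from exponential to polynomial. The promise of distinguishability is what makes the degree independent of the number of states.

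The promise matters even when the actual source is well behaved. The source $A$ of Theorem 1 is $1/(nk)$-distinguishable and its language is $\Sigma^*$. The samples are spent entirely on excluding nearby sources with smaller supports.

For context free grammars the restriction on distributions helps much less. There are $2^{O(k)}$ grammars with $c$ nonterminals. The trivial bound $P(B_t)\le Mt$ therefore gives $2^{O(k)}$ samples under any distribution, for fixed $\epsilon$ and $\delta$. Theorem 3 shows that stochastic grammars can improve only the constant in this exponent.

Three gaps remain:

- For polynomial duration and fixed $\delta$, our bounds differ by a factor of $k$ and logarithms.
- For unrestricted duration, the degree lies between $2N+1$ and $4N+1$.
- Suppose the learner is told that the source is a PDFA with at most $r$ states, and need be safe on no others. Theorem 1 with $n=1$ gives degree at least $2r-1$. Theorem 2 with $n=r$ gives at most $2r(r-1)+2$ for polynomial duration. We do not know whether the truth is linear or quadratic in $r$.

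Finally, the constants grow quickly with $n$ and $r$, so the bounds are informative for large alphabets. The closure algorithm enumerates exponentially many automata, and we make no claim that its sample size can be achieved efficiently.

## Appendix

**Proof of Lemma 4.** We use the contraction of Edmonds (1967), and check that one set of edges serves all $W$ at once.

Consider a directed multigraph with positive weights on a nonempty set $V$ and one outside vertex, which is reachable from every vertex of $V$. In our application, steps that halt or leave $V$ go to the outside vertex. We show by induction that $2|V|-1$ edges suffice.

Delete self-loops and choose a heaviest edge out of each vertex of $V$. If the chosen edges contain no cycle, their restriction to any $W$ is a maximum weight $W$-forest, and we are done.

Otherwise they contain a cycle $C$ with $|C|\ge2$. Contract $C$ to a single vertex $c$, dividing the weight of each edge that leaves $C$ by the weight of the cycle edge with the same origin. Take the set given by induction for the contracted graph, and add the edges of $C$. The total is at most
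$$2(|V|-|C|+1)-1+|C|\le2|V|-1.$$

Suppose first that $C\not\subseteq W$. Use the cycle edges on $C\cap W$, all of which eventually lead out of $W$. Add a maximum weight $(W\setminus C)$-forest from the inductive set. The result is a $W$-forest. It is optimal because every $W$-forest restricts to a $(W\setminus C)$-forest and uses edges that are no heavier on $C\cap W$.

Now suppose that $C\subseteq W$. In any $W$-forest, follow the route from a vertex of $C$, and let $z$ be its last vertex in $C$. Replacing the edges at all other vertices of $C$ by cycle edges creates no cycle and does not reduce the weight. So some optimal forest uses all but one edge of $C$. Forests of this form correspond bijectively to forests on $(W\setminus C)\cup\{c\}$ in the contracted graph, and their weights differ by a fixed factor, the product of the cycle weights. The inductive set therefore supplies an optimal one. ∎
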